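# Order-Optimal Monocular Visual-Inertial Estimation and Tracking without Persistent Excitation, under Bounded Errors and Short Feature Tracks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how accurately a vehicle with one camera and an inertial measurement unit (IMU) can estimate its velocity and tilt, and how accurately it can follow a velocity reference. We assume known gravity, sensor errors below a known small level $\delta$, bounded speed and landmark ranges, and three well-spread landmarks common to any four consecutive frames. No excitation is assumed. We design an observer whose error, from any initial estimate and after $O(\delta^{-1/2})$ frames, is at most a constant times an explicit index of the motion. If feature tracks have bounded length and the assumptions hold with a margin, no estimator improves on this index by more than a constant. An error of order $\delta$ is then attainable exactly when the vehicle never cruises at nearly constant nonzero velocity for arbitrarily long. The observer also satisfies a separation principle for non-cruising references, including hover, as long as the assumptions hold along the closed loop. Finally, for a fully actuated vehicle with actuation errors below $\delta$, we find the optimal order of the ultimate tracking error, modulo yaw, for every reference within half the speed bound. It is $\delta$ at hover and $\sqrt\delta$ at a fixed nonzero velocity.

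## I. INTRODUCTION

Visual-inertial odometry (VIO) estimates the motion of a vehicle from a camera and an IMU. Boughellaba, Tayebi, Forbes and Berkane [1] made the translational error dynamics exactly linear by treating gravity as an auxiliary state, and obtained an almost globally stable observer. Their monocular theorem concerns exact measurements of a fixed set of landmarks whose bearings are persistently exciting.

A vehicle in service departs from this setting in three ways. Its landmarks are continually replaced, and the simulations in [1] show that the landmark error then persists even without noise. It hovers, stops and flies straight, all of which violate persistent excitation (PE). It is also steered by its own estimates, so PE becomes an assumption on a motion that depends on the errors under study.

In this work, we replace the excitation hypothesis by a formula for the attainable accuracy. Under Assumption 1 below (bounded errors, speed and ranges, and three well-spread tracks of four frames), we prove three results.

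1. **Estimation.** After an initial period, one observer attains an explicit error index along every motion. For tracks of bounded length, and with a margin in the assumptions, this index is also a lower bound for all estimators (Theorem 1).
2. **Separation.** The observer can be combined with any exponentially input-to-state stabilizing tracking controller. If the reference does not cruise, the estimation and tracking errors converge exponentially to $O(\delta)$, with no probing motion (Theorem 2).
3. **Optimal tracking.** For a fully actuated vehicle, a linear controller with a suitable probing signal attains the best ultimate tracking error up to a constant, whether or not the reference cruises. The lower bound again requires bounded track lengths and a margin (Theorem 3).

The key observation is that four frames determine the recent motion up to one positive factor, with an error that remains $O(\delta)$ as the parallax vanishes. The error in this factor obeys a scalar recursion, and suitably chosen sensor errors force the same recursion on every estimator.

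## II. RELATED WORK

### A. Observers and observability for monocular VIO

Several observers remove the landmarks from the state. Bouazza *et al.* [2], [3] and Abi *et al.* [4] use optical flow and prove global exponential convergence of the velocity and gravity errors under PE of the translation. As noted in [3], that condition excludes pure rotation and motion along a fixed direction. Yi *et al.* [5] need only interval excitation, for a feature that remains in view.

The loss of scale under degenerate motion is well known [6], [7]. Martinelli [6] determined when exact data give a unique solution, and showed that constant acceleration can give two. Hernandez *et al.* [8] bounded the set of indistinguishable trajectories under bias drift and sufficient excitation. Hailu *et al.* [9] computed the Fisher information for the scale parameter alone. To our knowledge, no earlier work gives matching upper and lower error bounds along arbitrary motions.

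### B. Feedback without excitation

Optical-flow controllers can hover without estimating scale [10], and planners can add motion to maintain triangulation [11]. Our question is when a metric estimate can replace the state in a given controller, and what accuracy is lost.

Several of our tools are classical. Reconstruction with known rotations has a convex formulation [12], and loosely coupled VIO treats scale as one scalar [13]. Indistinguishability bounds are standard in set-membership estimation [14]. Projection algorithms with square-summable normalized corrections underlie adaptive control without PE [15], [16], and [17] develops the related idea of selecting consistent models. The trade-off between probing and tracking goes back to Feldbaum [18]. The auxiliary gravity state and the projected bearing residual are used as in [1].

Section III introduces the accuracy index and Section IV states the problem. Sections V and VI treat estimation and feedback. Section VII gives examples and Section VIII concludes. Complete proofs are in the appendices.

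## III. PRELIMINARIES

### A. Notation

The Euclidean norm and its induced matrix norm are written $|\cdot|$. We set $[w]_\times z=w\times z$ and, for a unit vector $y$, $\pi(y)=I_3-yy^\top$. A vector $x\in\mathbb R^9$ has blocks $x^1,x^2,x^3\in\mathbb R^3$, on which rotations act separately. We use $1/0=\infty$ and $z_+=\max\{z,0\}$. The camera period is the unit of time, so frames occur at $t=0,1,2,\dots$. Gravity is a known constant vector $g\ne0$.

### B. An accuracy index

For a velocity signal $v$, define the displacement, acceleration and jerk per frame by
$$\Delta_k=\int_{k-1}^k v\,dt,\qquad A_k=\Delta_k-\Delta_{k-1},\qquad j_k=A_k-A_{k-1}.\tag{1}$$
For $k\ge3$, define the *window* $x_k$, its size $s_k$ and its excitation $J_k$ by
$$x_k=(\Delta_{k-2},\Delta_{k-1},j_k),\qquad s_k=|x_k|,\qquad J_k=|j_k|+|g^\top A_k|+|A_k|^2.\tag{2}$$

**Definition 1.** The *accuracy index* $E_k$ at error level $\delta$ is given by $P_2=\infty$ and
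$$P_k=\min\Big\{P_{k-1}+\frac1{s_k},\ \frac1{J_k}\Big\},\qquad E_k=\delta+s_k\min\{1,\delta P_k\}.\tag{3}$$
Equivalently,
$$P_k=\min_{3\le l\le k}\Big(\frac1{J_l}+d(l,k)\Big),\qquad d(l,k)=\sum_{i=l+1}^k\frac1{s_i}.\tag{4}$$

Recursion (3) plays the role of a Riccati equation. The relative uncertainty in scale is $\min\{1,\delta P_k\}$. It grows by $\delta/s_k$ per frame, and excitation reduces it to $\delta/J_k$.

**Definition 2.** A velocity signal is *non-cruising* if, for some integer $N\ge1$,
$$|\Delta_k|\le N\max_{k-N<l\le k}|A_l|\qquad\text{for all }k>N.\tag{5}$$

At bounded speed, (5) holds whenever $\max|A_l|$ has a positive lower bound over intervals of a fixed length. Unlike PE, it requires no minimum amplitude. It also holds at hover, for an exponential approach to rest, and for oscillation along a line.

## IV. PROBLEM STATEMENT

### A. System and measurement models

The attitude $R\in\mathbb{SO}(3)$, position $p$ and velocity $v$ satisfy
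$$\dot R=R[\omega]_\times,\qquad \dot p=v,\qquad \dot v=g+Ra,\tag{6}$$
where $\omega$ and $a$ are locally integrable. The camera frame is the body frame. A static landmark $q_i$ seen in frame $k$ has bearing $R^\top(q_i-p)/|q_i-p|$, evaluated at $t=k$. The *data* are the IMU readings $\omega^m(t),a^m(t)$ and the labeled unit vectors $y_i^m(k)$ that measure these bearings.

**Assumption 1.** There are known positive constants $\delta,\bar v,d_-,d_+,\mu,n$ such that:

- (a) the errors in $\omega^m$, $a^m$ and each $y_i^m$ have norm at most $\delta$;
- (b) $|v|\le\bar v$;
- (c) each frame contains at most $n$ landmarks, all at ranges in $[d_-,d_+]$;
- (d) any four consecutive frames share three landmarks whose true bearings have determinant at least $\mu$ in absolute value in each of those frames.

A motion, a scene and data that satisfy Assumption 1 on $[0,\infty)$ or on some $[0,k]$ form a *$\delta$-scenario*. The lower bounds start from a *regular scenario*. This is a scenario with exact data that satisfies (b)–(d) with $\bar v/2$, $[2d_-,d_+/2]$ and $2\mu$, and in which all sightings of each landmark lie within $\ell$ consecutive frames.

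Throughout, $0<\delta\le\delta_0\le1$. Unless stated otherwise, the positive constants $c,C,\delta_0$ and those in $O(\cdot)$ depend only on $|g|,\bar v,d_\pm,\mu,n,\ell$ and on fixed design constants. They do not depend on the motion, the time, or $\delta$. We write $X\asymp X'$ for $cX\le X'\le CX$.

### B. Objective

Position and yaw are unobservable. We therefore seek estimates $\hat R,\hat v$ that minimize the body-frame velocity and tilt error
$$e(t)=|\hat R^\top\hat v-R^\top v|+|\hat R^\top g-R^\top g|.\tag{7}$$

**Remark 1.** The errors in (a) are arbitrary, so they include uncompensated biases. Giving the sensors different error levels in fixed ratios changes only the constants.

## V. OBSERVER DESIGN

*Propagation.* From arbitrary initial values $Q\in\mathbb{SO}(3)$ and $\xi,\gamma\in\mathbb R^3$, integrate
$$\dot Q=Q[\omega^m]_\times,\qquad \dot\xi=\gamma+f,\qquad \dot\gamma=0,\qquad f:=Qa^m.\tag{8}$$
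Thus $\xi$ and $\gamma$ estimate velocity and gravity in the frame obtained by integrating the gyroscope. Define
$$\alpha_k=\int_{k-2}^k(1-|t-k+1|)f\,dt,\qquad \beta_k=\int_{k-1}^k(t-k+1)f\,dt.\tag{9}$$
A candidate window $x\in\mathbb R^9$ determines a last displacement, a gravity vector and a velocity:
$$D(x)=2x^2-x^1+x^3,\quad G_k(x)=D(x)-x^2-\alpha_k,\quad V_k(x)=D(x)+\tfrac12G_k(x)+\beta_k.\tag{10}$$
At frame $k\ge3$, the *predicted window* $\hat x_k^-$ is the unique $x$ with $x^3=\alpha_k-\alpha_{k-1}$, $V_k(x)=\xi(k^-)$ and $G_k(x)=\gamma(k^-)$.

*Visual step.* Let $y_{i,h}=Q(k-3+h)\,y_i^m(k-3+h)$ for $h=0,\dots,3$. Using the landmarks seen in all four frames, take any minimizer of the convex problem
$$\min\ \sum_i\sum_{h=1}^3\big|\pi(y_{i,h})(d_iy_{i,0}-b_h)\big|^2,\qquad d_i\in[d_-,d_+],\quad |b_h|\le3\bar v.\tag{11}$$
Let $z_k$ be the window formed, as in (2), from the displacements $b_1$, $b_2-b_1$ and $b_3-b_2$.

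*Correction.* Put $\kappa=d_+/d_-$, and let $c_0$ be a design constant. Let $\Sigma_k$ be the smallest interval containing all $\sigma\in[1/\kappa,\kappa]$ such that
$$|\sigma z_k^3-\alpha_k+\alpha_{k-1}|\le c_0\delta,\qquad \big|\,|G_k(\sigma z_k)|-|g|\,\big|\le c_0\delta.\tag{12}$$
Let $\hat x_k$ be the point of the segment $\Sigma_kz_k$ closest to $\hat x_k^-$, and set
$$\xi(k)=V_k(\hat x_k),\qquad\gamma(k)=G_k(\hat x_k),\qquad \iota_k:=|\hat x_k-\hat x_k^-|.\tag{13}$$

*Leveling.* Let $H_k=I_3$ for $k<3$. For $k\ge3$, obtain $H_k$ from $H_{k-1}$ by a rotation of least angle that makes $H_k\gamma(k)$ a nonnegative multiple of $g$. On $[k,k+1)$ the outputs are $\hat R=H_kQ$, $\hat v=H_k\xi$ and $\hat g=H_k\gamma$. The position estimate satisfies $\dot{\hat p}=\hat v$.

For the analysis, let $F=QR^\top$ and $F_k=F(k)$. The first lemma requires no parallax.

**Lemma 1.** In every $\delta$-scenario and for every $k\ge3$, there is $u_k\in[1/\kappa,\kappa]$ with $z_k=u_kF_kx_k+O(\delta)$.

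**Lemma 2.** Fix a sufficiently large $c_0$. In every $\delta$-scenario, $\Sigma_k$ is nonempty, and there are numbers $\lambda_k$ with $1+\lambda_k\in[\kappa^{-2},\kappa^2]$ and a constant $C_1$ with the following properties. With $\varepsilon_k=|\lambda_k|s_k$, for $k\ge3$,
$$\hat x_k=(1+\lambda_k)F_kx_k+O(\delta),\tag{14}$$
$$|\lambda_k||j_k|\le C\delta,\qquad |\lambda_k|\,(J_k-C_1|A_k|^2)\le C\delta,\tag{15}$$
$$e(t)\le C(\varepsilon_k+\delta),\qquad |\hat R^\top\hat g-R^\top g|\le|\lambda_k||A_k|+C\delta\quad\text{on }[k,k+1).\tag{16}$$
For $k\ge4$,
$$|\lambda_k|\le|\lambda_{k-1}|+C\delta/s_k,\qquad \varepsilon_k+\iota_k\le C(\varepsilon_{k-1}+\delta),\tag{17}$$
$$\iota_k^2\le(\lambda_{k-1}^2-\lambda_k^2)s_k^2+C\delta(s_k+\delta).\tag{18}$$

*Proof sketch.* Three independent bearings fix the direction of each baseline. Any two baselines are both transverse to the bearings of some common landmark, which ties their scales together. The segment $\Sigma_kz_k$ therefore passes within $O(\delta)$ of the true window, and projection onto it gives (17) and (18). Appendix I proves both lemmas. ∎

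We can now state the first main result.

**Theorem 1.**

(i) In every $\delta$-scenario and from every initial estimate, the observer satisfies
$$e(t)\le CE_k\qquad\text{for } t\in[k,k+1),\quad k\ge k_\delta:=3+4\bar v/\sqrt\delta.$$
For every $k\ge3$, it also satisfies $|\hat R^\top\hat g-R^\top g|\le C(\sqrt\delta+1/k)$ on $[k,k+1)$.

(ii) Consider a regular scenario with index $E_k$, where $k\ge3$. Every estimator that uses only the data on $[0,k]$ has $e(k)\ge cE_k$ in some $\delta$-scenario with the same data.

(iii) Two $\delta$-scenarios with the same data on $[0,k]$ have indices $E_k\asymp E_k'$.

*Proof sketch.* Inequalities (15) and (17) reproduce (3), apart from the term $C_1|A_k|^2$. At bounded speed, an acceleration $A$ must be accompanied by a nearby jerk of order at least $|A|^2$, which removes that term. For (ii), we rescale the motion by a factor that drifts as fast as (3) permits. Each landmark is rescaled when it first appears, and a slow tilt hides the change in horizontal acceleration. Appendix II gives the complete proof. ∎

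Thus, for the data of any regular scenario and $k\ge k_\delta$, the smallest error that can be guaranteed has order $E_k$, and the observer attains it.

**Corollary 1.** If the motion satisfies (5), then $e(t)\le C_N\delta$ for all $t\ge8N+19$ in every $\delta$-scenario, where $C_N$ also depends on $N$. Conversely, suppose that a regular scenario on $[0,\infty)$ satisfies (5) for no $N$. Then there are no constants $C_*,k_*$ for which estimators can guarantee $e(k)\le C_*\delta$ on its data for all $k\ge k_*$ and all $\delta\le\delta_0$.

The proof is in Appendix III.

### Implementation notes

The observer stores $Q,H_k,\xi,\gamma,\hat p$, four frames of bearings and the integrals (9). No landmark estimate is carried from one correction to the next, so new landmarks need no initialization. Problem (11) has at most $n+9$ variables. The interval $\Sigma_k$ is found from scalar quadratic inequalities. The projection clips $z_k^\top\hat x_k^-/|z_k|^2$ to $\Sigma_k$, with $\hat x_k=0$ if $z_k=0$.

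## VI. THE OBSERVER IN FEEDBACK

A controller generates commands $a^c,\omega^c$ causally from the data. A *closed-loop $\delta$-scenario* is a $\delta$-scenario in which also $|a-a^c|\le\delta$ and $|\omega-\omega^c|\le\delta$. Assumption 1 is thus a hypothesis on the run, and the bounds below apply for as long as it holds.

Let $r$ be a $C^1$ velocity reference. Its displacements are denoted by $r_k$, and its other quantities from Section III carry a superscript $r$. Since yaw drifts, we measure the tracking error over a window, modulo yaw:
$$\mathcal T(t)=\min_{Z\in\mathbb{SO}(3),\,Zg=g}\ \sup_{t-3\le\tau\le t}|Zv(\tau)-r(\tau)|.\tag{19}$$

### A. Separation principle

By Theorem 1(i), for $\delta_0$ small there is a constant $k_1\ge3$ such that $|\gamma(k)|\ge|g|/2$ for $k\ge k_1$. For $k>k_1$, the jumps of $H_k,\hat R,\hat v,\hat g$ are therefore $O(\iota_k)$. Between frames, the estimates obey (6) with gravity $\hat g$ and inputs within $2\delta$ of the commands. They form a disturbed trajectory of the model, whose full state is available to the controller.

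**Assumption 2.** The controller is exponentially input-to-state stabilizing for this model. Precisely, there are $M>0$ and $\rho\in(0,1)$ such that
$$|\hat v(t)-r(t)|\le M(\delta+Y_{\lfloor t\rfloor})\quad(t\ge k_1),\qquad Y_k=\rho Y_{k-1}+\iota_k\quad(k>k_1),\tag{20}$$
where $Y_{k_1}\ge0$ measures the controller's error at time $k_1$.

For example, with $k_p,k_v>0$ and any $\omega^c$, the law
$$a^c=\hat R^\top\Big(\dot r-\hat g-k_v(\hat v-r)-k_p\big(\hat p-\textstyle\int_0^tr\big)\Big)\tag{21}$$
gives stable linear dynamics for $\hat p-\int_0^t r$. It satisfies (20) with the same $M$ and $\rho$ for every $r$.

**Theorem 2.** Let the reference satisfy (5) and let the controller satisfy Assumption 2. There are $C>0$ and $\rho_1\in(0,1)$, depending also on $N,M,\rho$, such that every closed-loop $\delta$-scenario satisfies
$$e(t)+\mathcal T(t)\le C\rho_1^{\,t}(Y_{k_1}+\varepsilon_{k_1})+C\delta\qquad\text{for }t\ge k_1+3.$$

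*Proof sketch.* A large estimation error forces the true motion to have cruised recently. By (18), the corrections during that period are small on average, so the estimate followed the reference. By (14), the estimate is a multiple of the true motion with a factor bounded away from zero. The reference would then have cruised as well. Appendix IV turns this into a small-gain inequality. ∎

**Remark 2.** Keeping the scale away from zero is essential to this argument. Consider the monocular observer of [1] with no camera offset, $\hat R=R$, $\hat g=g$, $\hat v=0$ and every landmark estimate equal to $\hat p$. All its innovations vanish. A hover controller then takes no corrective action while the vehicle coasts at any constant velocity.

### B. Optimal tracking of arbitrary references

For a reference with $|r|\le\bar v/2$, define
$$\eta_*=\delta+\limsup_{k\to\infty}\ \min\Big\{E_k^r,\ \sqrt{\delta s_k^r}\Big\}.\tag{22}$$
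The first term in the minimum is the error if the reference is followed exactly. The second results from probing. A probe of amplitude $h$ costs $h$ and leaves a velocity error of order $\delta s_k^r/h$, and these balance at $h=\sqrt{\delta s_k^r}$.

**Theorem 3.** Let $r$ be a $C^1$ reference with $|r|\le\bar v/2$.

(i) Let the initial estimates lie in a fixed bounded set. There are a probing signal and a time $T_0$, depending only on $r$, $\delta$ and the constants, with the following property. If (21) is applied to the sum of $r$ and the probing signal, then $\mathcal T(t)\le C\eta_*$ for $t\ge T_0$ in every closed-loop $\delta$-scenario.

(ii) Consider any causal controller that has a regular closed-loop scenario on $[0,\infty)$ with exact actuation. If it guarantees $\mathcal T(t)\le\eta$ for all $t\ge T_0$ in all its closed-loop $\delta$-scenarios, for some $T_0$, then $\eta\ge c\eta_*$.

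*Proof sketch.* In (i), an initial probe of fixed amplitude brings the errors down to $O(\delta)$ by Theorem 2. The amplitude is then lowered to a large multiple of $\eta_*$, and Theorem 1 closes an induction. In (ii), a controller with error $\eta$ can add only $O(\eta)$ to the excitation of the reference, so the construction behind Theorem 1(ii) applies to its own trajectory. Appendix V gives the complete proof. ∎

## VII. EXAMPLES

The table evaluates (3) for large $k$, and (22), up to constants. The speed is $V\le\bar v/2$, and $\nu\in(0,1]$ is the angle turned per frame.

| Motion or reference | Optimal estimation error | Optimal tracking error |
|---|---|---|
| Hover, with any rotation | $\delta$ | $\delta$ |
| Circle in a vertical plane | $\delta+\min\{V,\delta/\nu\}$ | $\delta+\min\{\sqrt{\delta V},\delta/\nu\}$ |
| Level circle | $\delta+\min\{V,\delta/\nu^2\}$ | $\delta+\min\{\sqrt{\delta V},\delta/\nu^2\}$ |
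| Constant velocity | $\delta+V$ | $\delta+\sqrt{\delta V}$ |

On both circles, $s_k\asymp V$. On the level circle, $J_k\asymp V\nu^2$. On the vertical circle, $J_k$ is at most of order $V\nu$ and reaches that order every $O(1/\nu)$ frames. The two differ because gyroscope errors can imitate a slowly varying horizontal acceleration, but not a vertical one.

Hover and constant velocity both leave the scale unobservable, yet they lie at opposite ends of the table. At hover, a wrong scale multiplies a zero velocity.

## VIII. CONCLUSIONS

Under bounded errors and short feature tracks, one scalar recursion gives the order of the attainable accuracy of monocular VIO, for estimation and for tracking. Accuracy proportional to the sensor error requires the absence of cruising, and PE is not needed.

The bounds are worst-case and require a known error level. Their constants depend on the camera period and are not optimized, and those in Corollary 1 and Theorem 2 grow rapidly with $N$. IMU biases are counted as errors and are not estimated. The lower bounds do not cover persistent landmarks or loop closures. Sharp constants, bias estimation and experimental evaluation remain for future work.

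## APPENDIX I. PROOFS OF LEMMAS 1 AND 2

Since $\dot F=Q[\omega^m-\omega]_\times R^\top$, we have $|\dot F|\le\delta$. Also $f=F(\dot v-g)+O(\delta)$.

**Proof of Lemma 1.** Rotate all true inertial vectors by $F_k$. Let $\bar y_{i,h}$ be the true bearings, $\bar d_i$ the true ranges at frame $k-3$, and $\bar b_h$ the true baselines from that frame. Then $y_{i,h}=\bar y_{i,h}+O(\delta)$.

The point $(\bar d,\bar b)$ is feasible in (11) and has residuals $O(\delta)$. Hence so does the minimizer $(d,b)$. As the feasible set is bounded, its residuals remain $O(\delta)$ when $y$ is replaced by $\bar y$. Put $w_i=d_i/\bar d_i\in[1/\kappa,\kappa]$. Because $\bar d_i\bar y_{i,0}-\bar b_h$ is parallel to $\bar y_{i,h}$,
$$\bar y_{i,h}\times(b_h-w_i\bar b_h)=O(\delta).\tag{23}$$

Restrict attention to the three landmarks of Assumption 1(d), and fix $h$. Write $\bar b_h=|\bar b_h|\zeta$ with $|\zeta|=1$, and $b_h=\tau\zeta+b^\perp$ with $b^\perp\perp\zeta$. The inner product of (23) with $\zeta$ gives $\bar y_{i,h}^\top(b^\perp\times\zeta)=O(\delta)$ for all three $i$. The determinant bound yields $b^\perp=O(\delta)$. Therefore
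$$\big|\tau-w_i|\bar b_h|\big|\;|\bar y_{i,h}\times\zeta|=O(\delta).$$

Call $i$ *good for $h$* if $|\bar y_{i,h}\times\zeta|\ge\mu/2$. For such $i$, we have $b_h=w_i\bar b_h+O(\delta)$. At least two indices are good, because for $i\ne i'$,
$$\mu\le|\bar y_{i,h}\times\bar y_{i',h}|\le|\bar y_{i,h}\times\zeta|+|\bar y_{i',h}\times\zeta|.$$

Let $h_*$ maximize $|\bar b_h|$, and set $u_k=w_{i_*}$ for some $i_*$ good for $h_*$. Each $h$ shares a good index $i$ with $h_*$. For this index,
$$|w_i-u_k||\bar b_h|\le|w_i-u_k||\bar b_{h_*}|=O(\delta).$$
Thus $b_h=u_k\bar b_h+O(\delta)$ for every $h$. ∎

**Proof of Lemma 2.** Let $\chi$ be one of the weights defining $\alpha_{k-1},\alpha_k,\beta_k$. Integration by parts and $|v|\le\bar v$ give $\int\chi(F-F_k)\dot v\,dt=O(\delta)$. It follows that
$$\begin{aligned}\alpha_k&=F_k(A_k-g)+O(\delta),\qquad \alpha_k-\alpha_{k-1}=F_kj_k+O(\delta),\\ \beta_k&=F_k\big(v(k)-\Delta_k-g/2\big)+O(\delta).\end{aligned}\tag{24}$$
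For $\sigma\in[1/\kappa,\kappa]$, put $\lambda=\sigma u_k-1$. By Lemma 1, $\sigma z_k=(1+\lambda)F_kx_k+O(\delta)$. Hence
$$\begin{aligned}\sigma z_k^3-\alpha_k+\alpha_{k-1}&=\lambda F_kj_k+O(\delta),\\ G_k(\sigma z_k)&=F_k(g+\lambda A_k)+O(\delta),\\ V_k(\sigma z_k)&=F_k\big(v(k)+\lambda\Delta_k+\lambda A_k/2\big)+O(\delta).\end{aligned}\tag{25}$$
The constants here do not depend on $c_0$. So $\sigma=1/u_k$ satisfies (12) when $c_0$ is large.

Any $\sigma$ satisfying (12) has $|\lambda||j_k|\le C\delta$ and $\big|2\lambda g^\top A_k+\lambda^2|A_k|^2\big|\le C\delta$. Since $|\lambda|\le\kappa^2$, it satisfies both inequalities in (15). Each of those inequalities defines an interval of $\lambda$, so they hold throughout $\Sigma_k$. Letting $\lambda_k$ correspond to $\hat x_k$ proves (14) and (15).

Between frames, $\frac d{dt}(\xi-Fv)=\gamma-Fg+O(\delta)$ and $\frac d{dt}(\gamma-Fg)=O(\delta)$. Leveling gives $|\hat R^\top g-R^\top g|\le2|\gamma-Fg|$. Together with (25), this proves (16).

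For $k\ge4$, the identity $\alpha_k+\beta_k-\beta_{k-1}=\int_{k-1}^kf\,dt$ and substitution in (10) show that
$$\hat x_k^-=\big(\hat x_{k-1}^2,\ D(\hat x_{k-1}),\ \alpha_k-\alpha_{k-1}\big).\tag{26}$$
Let $m_k=|(\Delta_{k-2},\Delta_{k-1})|$, so that $m_k\le s_k$ and $m_k\le Cs_{k-1}$. The point $\bar x=z_k/u_k$ lies on the segment and equals $F_kx_k+O(\delta)$. By (14), (24) and (26),
$$|\hat x_k^--\bar x|\le|\lambda_{k-1}|m_k+C\delta,\qquad|\hat x_k-\bar x|\ge|\lambda_k|s_k-C\delta.$$
Projection onto a convex set containing $\bar x$ satisfies
$$\iota_k^2+|\hat x_k-\bar x|^2\le|\hat x_k^--\bar x|^2.$$
These three inequalities and the boundedness of $\lambda_k$ give (17) and (18). ∎

## APPENDIX II. PROOF OF THEOREM 1

### Upper bound

By (17), $|\lambda_k|\le|\lambda_l|+C\delta\,d(l,k)$ for $3\le l\le k$. We first show that
$$|A_l|>\frac{4\bar v}{k-1}\quad\Longrightarrow\quad|\lambda_k|\le C\delta\Big(\frac1{|A_l|^2}+d(l,k)\Big).\tag{27}$$

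Let $I\subset[2,k]$ be the largest integer interval containing $l$ on which $|A_i-A_l|\le|A_l|/2$. The sum $\sum_{i\in I}A_i$ telescopes, so its norm is at most $2\bar v$. Its norm is also at least $\#I\,|A_l|/2$. Thus $\#I\le4\bar v/|A_l|<k-1$, and $I$ has a neighbor in $[2,k]$.

Between $l$ and that neighbor, the acceleration changes by more than $|A_l|/2$ in at most $\#I$ steps. One of those steps, say $m\in[3,k]$, has $|j_m|\ge|A_l|^2/(8\bar v)$. By (15), $|\lambda_m|\le C\delta/|A_l|^2$. If $m\ge l$, then $d(m,k)\le d(l,k)$. If $m<l$, then $s_i\ge|A_i|/\sqrt3\ge c|A_l|$ for $m<i\le l$, so $d(m,l)\le C/|A_l|^2$. In both cases (27) follows.

Now let $k\ge k_\delta$, and fix $l\in[3,k]$. There are three cases.

- If $J_l\ge2C_1|A_l|^2$, then (15) gives $|\lambda_l|\le C\delta/J_l$.
- If $J_l<2C_1|A_l|^2$ and $|A_l|^2\le\delta$, then $\delta/J_l\ge c$, while $|\lambda_k|\le\kappa^2$.
- If $J_l<2C_1|A_l|^2$ and $|A_l|^2>\delta$, then (27) applies.

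In every case $|\lambda_k|\le C\delta(1/J_l+d(l,k))$. Minimizing over $l$ gives
$$|\lambda_k|\le C\min\{1,\delta P_k\},\tag{28}$$
and (16) yields $e(t)\le CE_k$.

For any $k\ge3$, either $|A_k|\le4\bar v/(k-1)$, or (27) with $l=k$ gives $|\lambda_k||A_k|^2\le C\delta$. Hence $|\lambda_k||A_k|\le C(1/k+\sqrt\delta)$. With (16), this completes (i).

### Lower bound

**Lemma 3.** Given a regular scenario and $k\ge3$, put $\Lambda=\min\{1,\delta P_k\}$. There are two $\delta$-scenarios on $[0,k]$ with the same data as the given one and with the following properties, where $\theta>0$ is a constant.

(a) In the first, $R'=R$ and $v'(k)-v(k)=\theta\delta\,g/|g|$.

(b) In the second, each of the quantities
$$\big(|R'^\top v'-R^\top v|+|R'^\top g-R^\top g|\big)(k),\qquad\sum_{l=k-1}^k\big|\,|\Delta_l'|-|\Delta_l|\,\big|$$
is at least $c\Lambda s_k-C\delta$.

*Proof.* The constants in $O(\cdot)$ below are independent of $\theta\le1$, which is fixed at the end. For (a), add $\theta\delta(t-k+1)_+\,g/|g|$ to $v$ and keep the landmarks. The specific force and the bearings change by $O(\theta\delta)$. We construct (b) in four steps.

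*Step 1: the scale profile.* Define
$$\psi_l=\theta\big(\Lambda-\delta\,d(l,k)\big)_+\quad(3\le l\le k),\qquad\psi_0=\psi_1=\psi_2=\psi_3.$$
This sequence is nondecreasing, and $\psi_k=\theta\Lambda$. By (4),
$$(\psi_l-\psi_{l-1})s_l\le\theta\delta,\qquad\psi_lJ_l\le\theta\delta\qquad(3\le l\le k).\tag{29}$$
Put $w_l=\psi_l\Delta_l$ for $1\le l\le k$. For $3\le l\le k$, (29) gives
$$w_l-w_{l-1}=\psi_lA_l+O(\theta\delta),$$
$$w_l-2w_{l-1}+w_{l-2}=\psi_lj_l+2(\psi_l-\psi_{l-1})\Delta_{l-1}-(\psi_l-\psi_{l-2})\Delta_{l-2}=O(\theta\delta).$$
Define $w_0$ and $w_{k+1}$ by affine extrapolation. Let $w(t)$ and $b(t)$ be the piecewise linear functions with $w(l-\frac12)=w_l$ and $b(l)=w_{l+1}-w_l$. On $[0,k]$,
$$\int_{l-1}^lw\,dt=w_l+O(\theta\delta),\qquad|\dot w-b|+|\dot b|=O(\theta\delta).$$
At each time, $b=\psi_lA_l+O(\theta\delta)$ for a nearby $l\in[3,k]$. By (29) and the definition of $J_l$, both $g^\top b$ and $|b|^2$ are $O(\theta\delta)$. Therefore $|g+b|=|g|+O(\theta\delta)$.

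*Step 2: the motion.* Let $T(t)$ be the rotation of least angle that takes $g+b(t)$ to the direction of $g$. For small $\theta$, it depends smoothly on $b$. Thus $\dot T=O(\theta\delta)$ and $T^\top g=g+b+O(\theta\delta)$. Set
$$R'=TR,\qquad v'=T(v+w),\qquad \dot p'=v'.$$
This motion solves (6) with the same gravity $g$, with $\omega'=\omega+O(\theta\delta)$, and with
$$a'=R'^\top(\dot v'-g)=a+R^\top(g+\dot w-T^\top g)+O(\theta\delta)=a+O(\theta\delta).$$
Its displacements are $\Delta_l'=(1+\psi_l)T(l)\Delta_l+O(\theta\delta)$.

*Step 3: the landmarks.* Replace a landmark $q$ first seen at frame $l$ by
$$q'=p'(l)+(1+\psi_l)T(l)\big(q-p(l)\big).$$
Let $l<m\le i\le\min\{l+\ell,k\}$ with $m\ge4$. Then $|\Delta_i|\le C\big(s_m+\sum_{m<h\le i}|j_h|\big)$. Since $\psi_m-\psi_{m-1}\le\psi_h$ for $h>m$, (29) gives $(\psi_m-\psi_{m-1})|\Delta_i|=O(\theta\delta)$. The increments with $m\le3$ vanish. Summing over $m$ yields $(\psi_i-\psi_l)|\Delta_i|=O(\theta\delta)$.

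At each frame $i$ of the track we therefore have
$$R'(i)^\top\big(q'-p'(i)\big)=(1+\psi_l)R(i)^\top\big(q-p(i)\big)+O(\theta\delta).$$
The bearings change by $O(\theta\delta)$, and the ranges and speed by $O(\theta)$. By the margins of a regular scenario, both constructions are $\delta$-scenarios for the original data once $\theta$ is a small enough constant.

*Step 4: separation.* At time $k$, the body-frame velocities differ by $R^\top(3w_k-w_{k-1})/2$. The body-frame gravity vectors differ by $R^\top(w_k-w_{k-1})+O(\delta)$. Also $|\Delta_l'|-|\Delta_l|=|w_l|+O(\delta)$. Both quantities in (b) are thus at least $c(|w_k|+|w_{k-1}|)-C\delta$.

Finally, $s_k\le C(|\Delta_k|+|\Delta_{k-1}|+|j_k|)$. By (29), $\theta\Lambda s_k\le C(|w_k|+|w_{k-1}|+\delta)$, which proves (b). ∎

An estimator returns the same value in the original scenario and in the two new ones. By the triangle inequality, its error in one of them is at least $\frac12\max\{\theta\delta,\ c\Lambda s_k-C\delta\}$. This is at least a constant times $E_k$, which proves (ii).

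### Comparison of indices

Two scenarios with the same data have the same $z_l$ and $\alpha_l$. By Lemma 1 and (24), for some $w\in[\kappa^{-2},\kappa^2]$,
$$F_l'x_l'=wF_lx_l+O(\delta),\qquad F_l'g=F_l\big(g+(w-1)A_l\big)+O(\delta).$$
Hence $s_l'\le C(s_l+\delta)$ and $J_l'\le C(J_l+\delta)$ for some $C\ge1$, and the same holds with the scenarios exchanged.

If $\delta P_k'<1/(2C)$, every denominator in the minimizing expression (4) for $P_k'$ exceeds $2C\delta$. It is then at most $2C$ times its unprimed counterpart, so $P_k\le2CP_k'$. In all cases, $\min\{1,\delta P_k\}\le2C\min\{1,\delta P_k'\}$. Since $s_k\le C(s_k'+\delta)$, the index $E_k$ is at most a constant times $E_k'$. Symmetry gives (iii). ∎

## APPENDIX III. PROOF OF COROLLARY 1

**Lemma 4.** For each integer $W\ge16$ there is $K_W$ with the following property. Suppose that $k\ge W+3$ and $\varepsilon_k>K_W\delta$, and let $S=\max_{k-W-2\le l\le k}|\Delta_l|$. Then $S>0$, and:

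- (a) $|A_l|\le4S/W$ for $k-W-1\le l\le k$;
- (b) $|\Delta_l|\ge S/2$ for at least $W/8$ indices in $[k-W-2,k]$;
- (c) $W\delta^2+\sum_{l=k-W+1}^k\iota_l^2\le CS^2$, with $C$ independent of $W$.

*Proof.* By (17), for any $K'$ we can choose $K_W$ so that $\varepsilon_l\ge K'\delta$ for $k-W\le l\le k$. For these $l$, we have $\delta\le\kappa^2s_l/K'$, and (15) gives $|j_l|\le Cs_l/K'$. Also $s_l\le5S$. Choose $K'$ so that
$$\max\{\delta,|j_l|\}\le\frac{s_l}{5W^2}\le\frac S{W^2}.$$

The $W+2$ accelerations in (a) have a mean of norm at most $2S/W$, and they differ pairwise by at most $2S/W$. This proves (a). Every index in the interval within distance $W/8$ of a maximizer of $|\Delta_l|$ then satisfies $|\Delta_l|\ge S/2$, which proves (b).

Divide (18) by $s_l^2$ and sum over $k-W<l\le k$. The terms $\lambda_{l-1}^2-\lambda_l^2$ telescope, and the remaining terms sum to $O(1/W)$. Thus $\sum\iota_l^2/s_l^2\le C$, and (c) follows. ∎

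Suppose that (5) holds, and take $W=8N+16$. If $k\ge W+3$ and $\varepsilon_k>K_W\delta$, some index in Lemma 4(b) satisfies $l\ge k-W-2+N$. At this index, (5) and Lemma 4(a) give $S/2\le4NS/W<S/2$, a contradiction. The first claim now follows from (16).

Conversely, suppose that for each $N$ inequality (5) fails at some $k>N$. Take $\delta=|\Delta_k|/N$, which is at most $\delta_0$ for large $N$. Then $|A_l|<\delta$ for $k-N<l\le k$. Hence $J_l\le C\delta$ and $s_l\le CN\delta$ for $k-N+2\le l\le k$. By (4), $\delta P_k\ge c$, so $E_k\ge cN\delta$. Since $N$ is arbitrary and $k>N$, Theorem 1(ii) proves the second claim. ∎

## APPENDIX IV. PROOF OF THEOREM 2

Constants may depend on $N,M,\rho$. They are independent of $W$ unless marked, until $W$ is fixed.

We first relate the reference to the true motion. By (8)–(10), $\int_{i-1}^i\hat v\,dt=H_{i-1}D(\hat x_i^-)$. Let $l\ge k_1+3$. By (26), the vectors $D(\hat x_i^-)$ for $i=l-2,l-1,l$ equal $\hat x_l^1,\hat x_l^2,D(\hat x_l)$ up to $O(\iota_{l-2}+\iota_{l-1}+\iota_l)$. The three rotations $H_{i-1}$ agree up to the same quantity, which is $O(Y_l)$. Hence (14) and (20) give
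$$x_l^r=(1+\lambda_l)H_{l-1}F_lx_l+O(Y_l+\delta).$$
Since $1+\lambda_l\in[\kappa^{-2},\kappa^2]$,
$$|\Delta_l|\le C(|r_l|+Y_l+\delta),\qquad|r_l-r_{l-1}|\le C(|A_l|+Y_l+\delta).\tag{30}$$

Next, let $U=\hat RR^\top$ and $k=\lfloor t\rfloor\ge k_1+3$. We have $|Uv-r|\le e+|\hat v-r|$. On $[t-3,t]$, the rotation $U$ varies by $O(Y_k+\delta)$. Moreover, $U(t)$ is within $O(e(t))$ of a rotation that fixes $g$. Therefore
$$\mathcal T(t)\le C\Big(\delta+Y_k+\max_{k-3\le l\le k}\varepsilon_l\Big).\tag{31}$$

Now suppose that $k\ge W+k_1+3$ and $\varepsilon_k>K_W\delta$. Lemma 4(c), the recursion for $Y$ and Young's convolution inequality give
$$\sum_{l=k-W}^k(Y_l+\delta)^2\le C(S^2+Y_{k-W}^2).$$
By (30) and Lemma 4(a), the sum $\sum_{l=k-W}^k|r_l-r_{l-1}|^2$ obeys a bound of the same form. Because the reference satisfies (5), so does $\sum_{l=k-W+N}^k|r_l|^2$. Using (30) again, together with Lemma 4(b),
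$$\Big(\frac W8-N-2\Big)\frac{S^2}4\le\sum_{l=k-W+N}^k|\Delta_l|^2\le C(S^2+Y_{k-W}^2).$$
For large $W$, this implies $S\le CW^{-1/2}Y_{k-W}$. As $\varepsilon_k\le CS$, we conclude that for every $k\ge W+k_1+3$,
$$\varepsilon_k\le K_W\delta+CW^{-1/2}Y_{k-W}.\tag{32}$$

Combining (17), (20) and (32) gives
$$Y_{k+1}\le\rho Y_k+CW^{-1/2}Y_{k-W}+C_W\delta.$$
Fix $W$ so that $\rho+CW^{-1/2}<1$. Then choose $\rho_1<1$ with $\rho+CW^{-1/2}\rho_1^{-W}\le\rho_1$. On the finitely many initial frames, (17) bounds $Y_k+\varepsilon_k$ by $C_W(Y_{k_1}+\varepsilon_{k_1}+\delta)$. Induction and (32) now yield
$$Y_k+\varepsilon_k\le C\rho_1^{\,k}(Y_{k_1}+\varepsilon_{k_1})+C\delta\qquad(k\ge k_1).\tag{33}$$
Inequalities (16) and (31) finish the proof. The bound at frame $k$ uses (5) only up to that frame. ∎

## APPENDIX V. PROOF OF THEOREM 3

The quantities $s_k$ and $J_k$ are Lipschitz functions of $x_k$ on bounded sets. They are unchanged by rotations that fix $g$.

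### Upper bound

Put $\eta=2\eta_*$, so that $\delta\le\eta\le C\sqrt\delta$. Choose an integer $k_0\ge\max\{k_\delta,k_1+3\}$ such that $\min\{E_k^r,\sqrt{\delta s_k^r}\}\le\eta$ for $k\ge k_0$. For such $k$, one of the inequalities $\delta s_k^r\le\eta^2$, $s_k^r\le\eta$ or $\delta s_k^rP_k^r\le\eta$ holds. Thus
$$\delta s_k^r\min\{P_k^r,1/\eta\}\le\eta\qquad(k\ge k_0).\tag{34}$$

Let $K\ge1$ be a constant to be chosen. Set
$$h_l=\max\Big\{K\eta,\ \frac{\bar v}8\,2^{-(l-k_0)_+}\Big\},$$
and take $\delta_0$ small enough that $K\eta\le\bar v/8$. With a fixed unit vector $\zeta$, define the probed reference
$$r'(t)=r(t)\pm2h_l\sin^2(\pi t)\,\zeta,\qquad t\in[l-1,l].$$
Its displacements are $r_l\pm h_l\zeta$. Choose the signs successively so that $|j_l^{r'}|\ge h_l$ for $l\ge3$. This is possible because $|w+h\zeta|^2+|w-h\zeta|^2\ge2h^2$ for every $w$. Since $h_{l-2}\le4h_l$, we have $|x_l^{r'}-x_l^r|\le Ch_l$.

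Up to frame $k_0$, the reference $r'$ satisfies (5) with $N=16$. Moreover, $Y_{k_1}+\varepsilon_{k_1}\le C$, because the initial estimates and the true speed are bounded. Enlarging $k_0$ and using (33), we obtain $Y_i+\varepsilon_i\le C\delta$ for $k_0-3\le i\le k_0$, with $C$ independent of $K$.

We prove by induction that $\varepsilon_l\le C_2\eta$ for all $l\ge k_0-3$, for a suitable $C_2\ge1$. Suppose that this holds before some $l>k_0$. By (17), $\varepsilon_l\le CC_2\eta$, and $Y_i\le CC_2\eta$ for $k_0\le i\le l$. By (31) applied to $r'$, there are rotations $Z_i$ fixing $g$ such that
$$|Z_ix_i-x_i^{r'}|\le CC_2\eta\qquad(k_0\le i\le l).$$

Choose $K$ to be a large enough multiple of $C_2$ that the right side is at most $h_i/2$. Then $|j_i|\ge h_i/2$ and $|Z_ix_i-x_i^r|\le C|j_i|$. With constants independent of $K$ and $C_2$, it follows that
$$J_i^r\le CJ_i,\qquad s_i^r\le Cs_i,\qquad s_i\le s_i^r+CJ_i.$$

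At the starting frame, $P_{k_0}\le16/\bar v\le CP_{k_0}^r$, since $J^r$ is bounded. Recursion (3) is monotone and homogeneous, so $P_l\le CP_l^r$. Also $P_l\le1/J_l\le2/\eta$. By (28) and (34),
$$\varepsilon_l\le C\delta s_lP_l\le C\delta+C\delta s_l^r\min\{P_l^r,1/\eta\}\le C_3\eta,$$
where $C_3$ is independent of $K$ and $C_2$. Take $C_2\ge C_3$ large enough to cover the base case. This fixes $K$, and then $\delta_0$, and closes the induction.

By (31), the error in tracking $r'$ is $O(\eta)$ from time $k_0$ on. Once $h_l=K\eta$, we have $|r'-r|\le2K\eta$. This proves (i).

### Lower bound

Consider the regular closed-loop scenario, and let $k$ be large. The two scenarios of Lemma 3 have the same data as this one, so the controller issues the same commands in them. Their true inputs differ from those commands by at most $\delta$. They are therefore closed-loop $\delta$-scenarios, and $\mathcal T(k)\le\eta$ in all three.

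Vertical velocity and the lengths of displacements are invariant under yaw. Lemma 3(a) thus gives $\theta\delta\le2\eta$, and Lemma 3(b) gives $c\Lambda s_k-C\delta\le4\eta$. Consequently
$$E_k\le C_4\eta,\tag{35}$$
and in particular $\delta\le C_4\eta$. The tracking bound also gives
$$|s_l-s_l^r|+|J_l-J_l^r|\le C\eta\qquad\text{for } l\ge T_0+3.\tag{36}$$

Let $C_5$ be a large constant. If $\delta s_k\le C_5\eta^2$, then (36) gives $\sqrt{\delta s_k^r}\le C\eta$.

Otherwise, $s_k>C_5\eta/C_4>C_4\eta$. Then (35) forces $\delta P_k<1$ and
$$P_k\le\frac{C_4\eta}{\delta s_k}<\frac{C_4}{C_5\eta}.$$
Let $l$ attain the minimum in (4). Since $s_i\le5\bar v$ and $\delta P_k<1$, we have $k-l\le5\bar v/\delta$. Hence $l\ge T_0+3$ for large $k$.

Every denominator in that minimum exceeds $C_5\eta/C_4$. For $C_5$ large, (36) shows that each is at most twice its counterpart for the reference. Thus $P_k^r\le2P_k$, and likewise $s_k^r\le2s_k$. It follows that $E_k^r\le4E_k\le4C_4\eta$.

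In both cases $\min\{E_k^r,\sqrt{\delta s_k^r}\}\le C\eta$ for all large $k$. Together with $\delta\le C_4\eta$, this gives $\eta_*\le C\eta$. ∎
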